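# A general formula for parameter-robust fractional interface norms in coupled constant-coefficient problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the interface norm needed for parameter-robust preconditioning when each subproblem has an energy $\|Pu\|_{L^2}^2$, where $P$ is a constant-coefficient differential system of any size and order. The structural assumption is that $\det P(\zeta)^*P(\zeta)$ is comparable to a nonzero function of $|\zeta|$ for complex $\zeta$. It holds uniformly in all material parameters for isotropic Stokes, Darcy, Brinkman, Biot and multiple-network models written in energy form. The subdomains are Lipschitz, the interface is part of a smooth closed hypersurface, and essential boundary conditions stay away from it. Up to a bounded number of modes, the interface Schur complement is then uniformly equivalent to an explicit finite combination of weighted fractional Sobolev norms, read off from the minors of $P$. Preconditioned MinRes for the continuous problem therefore needs a number of steps that is independent of all parameters. For rotation-invariant models with homogeneous minors, the determinant condition is also necessary for the formula to hold at all length scales.

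## 1. Introduction

This work asks which interface norm makes a monolithic solver for a coupled problem parameter-robust. The main contribution is a single formula that answers the question for a large class of linear models, together with an algebraic criterion that delimits the class.

Coupled models of flow and deformation contain parameters that range over many orders of magnitude. Operator preconditioning [15] reduces the design of a solver to finding norms in which the problem is uniformly well-posed. Boon, Koch, Kuchta and Mardal [4] showed that robust preconditioners for the Stokes and Darcy problems do not combine into a robust one for the coupled problem. They identified the missing term as $\mu^{-1}\|p_D\|_{-1/2,\Gamma}^2$. Their abstract theorem applies to any perturbed saddle point problem with a coercive leading block, once the dual norm of the coupling term is known uniformly in the parameters.

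That norm has been found one model at a time. Examples are the mixed Stokes–Darcy problem [1, 10, 12], fluid–structure interaction [10] and the Biot–Stokes problem [2]. The framework of [10] takes uniform stability of the subproblems, in suitable norms, as a hypothesis. Other work avoids fractional operators for a particular formulation [3], treats hybridized discretizations [8], or realizes a given fractional operator efficiently [5, 13]. To our knowledge, no earlier result says when a robust norm of fractional type exists for a general system with many parameters, or how to find it.

We consider subproblems with energy $\|Pu\|^2$ on a Lipschitz domain, where $P$ has constant coefficients. We call $P$ *balanced* if $\det P(\zeta)^*P(\zeta)$ is not identically zero and varies by a bounded factor on every sphere $|\zeta|=\rho$ in $\mathbb C^d$. For balanced models we prove the following, with constants that depend on the coefficients only through that factor.

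1. Up to a space of bounded dimension, every field is generated stably by scalar potentials in one weighted Sobolev space (Theorem 3.2).
2. If essential boundary conditions stay away from the interface, the interface Schur complement is equivalent to its free-space counterpart, up to a bounded number of modes. On a smooth interface this is an explicit combination of weighted $L^2,H^{-1/2},H^{-3/2},\dots$ norms (Theorem 3.4).
3. The resulting block-diagonal preconditioner gives a parameter-independent MinRes iteration count for the continuous coupled problem (Theorem 3.6).

Theorem 3.7 is a converse for rotation-invariant models with homogeneous minors.

The proofs build on several earlier ideas. For a fixed system, Smith [19], following Aronszajn and Calderón, derived coercivity from a condition at complex frequencies, using the Nullstellensatz and kernels supported in cones. We use dyadic kernels as in [17] and obtain uniform constants from Skoda's division theorem [18]. Potentials built from adjugates are classical, and [7] studies related rank conditions over $\mathbb C$ for a single operator. Parameter-uniform decompositions are known for particular problems of the de Rham complex [9, 14]. Our scalar trace lemma is of the type found in [22] and in the Newton polygon method [6]. For a fixed operator, the comparison with boundary integral operators is standard [21]. The new step is a localization argument for systems that is uniform in all coefficients.

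Section 2 states the problem and the determinant condition, and shows by example that real frequencies do not suffice. Section 3 develops the theory, and Section 4 evaluates the formula for flow, poroelasticity and eddy currents.

## 2. Problem formulation

### 2.1. Subproblems and their coupling

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. A *model* is an $n\times m$ matrix $P=P(\partial)$ of differential operators of order at most $s$, where $s\geq 1$, with real constant coefficients. Its energy is
$$\|v\|_A^2=\langle Av,v\rangle:=\|Pv\|_{L^2(\Omega)}^2 .$$
The material parameters are contained in the coefficients. For instance, $Pv=(\sqrt{2\mu}\,\epsilon(v),\ \kappa^{-1/2}v,\ \sqrt\lambda\,\nabla\cdot v)$ describes Brinkman flow with a penalized divergence, where $\epsilon$ is the symmetric gradient.

The interface is a compact set $\Gamma\subset\overline\Omega$. The admissible fields form a subspace $\mathcal V\subset C^\infty(\overline\Omega)^m$. We assume that $\mathcal V$ contains the restrictions of $C_c^\infty(U)^m$ for a fixed open set $U\supset\Gamma$. Thus arbitrary homogeneous essential conditions are allowed away from $\Gamma$.

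A *load* is an $\mathbb R^m$-valued distribution $\ell$ on $\mathbb R^d$ supported in $\Gamma$. It acts on $C^\infty(\overline\Omega)^m$ through any smooth extension [11, Thm. 2.3.3]. A typical load is $v\mapsto(q,\mathbf n\cdot v)_\Gamma$. Its dual norm is
$$\|\ell\|_{A^{-1}}:=\sup\{\ell(v):v\in\mathcal V,\ \|v\|_A\le1\}\in[0,\infty].$$

A *coupled problem* consists of finitely many such subproblems, indexed by $i$, and a vector space $\mathcal Q$ of further unknowns. The space $\mathcal Q$ carries a semi-inner product $\langle Cq,q\rangle=|q|_C^2$ and linear maps $q\mapsto\ell_i(q)$ into the loads of finite dual norm. We assume that the $\|\cdot\|_{A_i}$ and
$$\|q\|_*^2:=\sum_i\|\ell_i(q)\|_{A_i^{-1}}^2+|q|_C^2\tag{2.1}$$
define norms, and we let $V$ and $Q$ be the completions of $\prod_i\mathcal V_i$ and $\mathcal Q$. The system operator is
$$\mathcal A:=\begin{bmatrix}A&B'\\B&-C\end{bmatrix},\qquad A=\operatorname{diag}(A_i),\qquad\langle Bv,q\rangle=\sum_i\ell_i(q)(v_i).$$
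Here $q$ may be a Lagrange multiplier, with $C=0$, or the pressure of a primal Darcy problem, with $C$ its energy. A slip term $\beta\|v_\tau\|_\Gamma^2$ is included through a traction unknown with $C=\beta^{-1}$.

By [4, Thm. 3.1], $\mathcal A$ and $\mathcal A^{-1}$ are bounded by absolute constants in the norm $(\|v\|_A^2+\|q\|_*^2)^{1/2}$. The task is therefore to identify $\|\ell\|_{A^{-1}}$.

### 2.2. Balanced models

Let $P(\zeta)$ be the matrix obtained by replacing $\partial$ with $\zeta\in\mathbb C^d$. A star denotes the conjugate transpose.

**Definition 2.1.** A model is *$\vartheta$-balanced* if $\det P(\zeta)^*P(\zeta)$ does not vanish identically and
$$\det P(\zeta)^*P(\zeta)\le\vartheta\,\det P(\zeta')^*P(\zeta')\qquad\text{for all }\zeta,\zeta'\in\mathbb C^d\text{ with }|\zeta|=|\zeta'|.$$

The condition places no restriction on the size of the coefficients. It can often be checked by inspection.

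**Proposition 2.2.** *Let the unknown be a tuple of tensor fields, with each index declared upper or lower. Symmetries among indices of the same kind are allowed. Suppose that each block of $P$ is built by the following operations:*

- *taking a gradient, which adds a lower index;*
- *contracting an upper index with a lower index;*
- *permuting indices of the same kind;*
- *forming linear combinations of tensors of the same type, with arbitrary real coefficients.*

*If $\det P^*P\not\equiv0$, then $P$ is $1$-balanced. If some blocks $\nabla y$, where $y$ has one index, are replaced by $\epsilon(y)$, the result is $2^m$-balanced.*

*Proof.* Let a unitary matrix $W$ act by $W$ on $\zeta$ and on lower indices, and by $\overline W$ on upper indices. These actions are unitary. They commute with the four operations because $W^T\overline W=I$. In orthonormal coordinates, $P(W\zeta)^*P(W\zeta)$ is therefore unitarily similar to $P(\zeta)^*P(\zeta)$. The unitary group is transitive on spheres, which gives the first claim.

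For complex vectors we have $|\operatorname{sym}(\zeta\otimes y)|^2=\frac12|\zeta|^2|y|^2+\frac12|\overline\zeta\cdot y|^2$. After the replacement, the new matrix thus lies between $\frac12P^*P$ and $P^*P$. Its determinant changes by a factor in $[2^{-m},1]$. ∎

With upper indices on the vector fields, this covers every nondegenerate energy in $\epsilon(u_i)$, $u_i$ and $\nabla\cdot u_i$ of the form (4.1) below. With lower indices it covers eddy currents and Reissner–Mindlin plates. It also covers higher gradients, and stress energies such as $\|\sigma\|^2+t\|\nabla\cdot\sigma\|^2$ for symmetric $\sigma$.

### 2.3. Motivating example

For $\xi\in\mathbb R^d$ let $\mathbb A(\xi):=P(\mathrm i\xi)^*P(\mathrm i\xi)$. Define the row vector $\tilde\ell(\xi)$ by $\tilde\ell(\xi)y=\ell(e^{\mathrm i\xi\cdot x}y)$. A natural guess for $\|\ell\|_{A^{-1}}$ is the free-space norm with the lowest frequencies removed,
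$$|\ell|_{\rm free}^2:=(2\pi)^{-d}\int_{|\xi|\ge1}\tilde\ell(\xi)\,\mathbb A(\xi)^{-1}\,\tilde\ell(\xi)^*\,d\xi .$$

**Example 2.3.** Let $\Omega$ be the unit disc, $\Gamma=\partial\Omega$, $\mathcal V=C^\infty(\overline\Omega)$ and $\ell(v)=(q,v)_\Gamma$. Consider the energy
$$t\|\Delta v\|^2+\|\nabla^2v\|^2+\|v\|^2,\qquad t\ge1 .$$
Its symbol $(t+1)|\xi|^4+1$ is radial and elliptic, and the trace theorem gives $|\ell|_{\rm free}^2\le c\,t^{-1}\|q\|_{-3/2,\Gamma}^2$. Testing with harmonic functions gives $\|\ell\|_{A^{-1}}^2\ge c^{-1}\|q\|_{-3/2,\Gamma}^2$. The guess is thus too small by a factor of order $t$ for every $q$. The defect is visible at the complex frequencies $\rho(1,\mathrm i)$, where the symbol of $\Delta$ vanishes.

Even for balanced models, finitely many modes can behave differently. For $\|\nabla v\|^2+t\|v\|^2$ and $t\to0$, a load with $\ell(1)\ne0$ has unbounded dual norm, while its free-space norm stays bounded.

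## 3. Abstract setting

### 3.1. Notation and preliminaries

Except in Section 3.6, $P$ is $\vartheta$-balanced. We write $x\lesssim y$ if $x\le cy$ with $c$ depending only on $d,m,n,s,\vartheta$ and the geometry, and $x\simeq y$ for a two-sided bound. The norm of $H^k(\Omega)$ is $\|\cdot\|_{k,\Omega}$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Weighted spaces and sums have the norms
$$\|f\|_{\alpha X}=\alpha\|f\|_X,\qquad\|f\|_{X+Y}^2=\inf_{f=f_1+f_2}\big(\|f_1\|_X^2+\|f_2\|_Y^2\big).$$
Stein's extension operator is bounded from $H^k(\Omega)$ to $H^k(\mathbb R^d)$ for all integers $k\ge0$ simultaneously [20, Ch. VI].

**The weight.** Put $N=ms$. For a set $J$ of $m$ rows, let $\omega_J=\det P_J$ be the corresponding minor, and let $\omega=(\omega_J)_J$. The Cauchy–Binet formula gives $|\omega(\zeta)|^2=\det P(\zeta)^*P(\zeta)$. Let $w(\rho)$ be the mean of this function over the sphere $|\zeta|=\rho$ in $\mathbb C^d$. Homogeneous polynomials of different degrees are orthogonal on that sphere, so
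$$w(\rho)=\sum_{\nu=0}^Na_\nu\rho^{2\nu},\qquad a_\nu\ge0 .\tag{3.1}$$
Definition 2.1 and (3.1) give
$$\vartheta^{-1}w(|\zeta|)\le|\omega(\zeta)|^2\le\vartheta\,w(|\zeta|),\qquad w(\rho)\le w(t\rho)\le t^{2N}w(\rho)\quad(t\ge1).\tag{3.2}$$
Cauchy's estimate on the ball of radius $\langle\xi\rangle$ about $\mathrm i\xi$ then bounds the derivatives of the minors:
$$|\omega_J^{(\beta)}(\mathrm i\xi)|\lesssim\langle\xi\rangle^{-|\beta|}\,w(\langle\xi\rangle)^{1/2}.\tag{3.3}$$
We set $\|\psi\|_{w,\Omega}^2:=\sum_\nu a_\nu\|\psi\|_{\nu,\Omega}^2$, and likewise on $\mathbb R^d$.

**The cofactors.** For a set $I$ of $m-1$ rows, define the polynomial column vector $f_I$ by
$$y\,f_I=\det\begin{bmatrix}y\\P_I\end{bmatrix}\qquad\text{for all row vectors }y .$$
Let $F$ be the matrix with columns $f_I$. If $m=1$, then $F=1$. We use three identities.

- **(F1)** Every entry of $Y:=PF$ is $0$ or $\pm\omega_J$ for some $J$.
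- **(F2)** For each $J$ there is a constant matrix $E_J$ with entries $0,\pm1$ such that $FE_JP=\omega_JI_m$.
- **(F3)** $|yF(\zeta)|^2=y\operatorname{adj}\big(P(\zeta)^*P(\zeta)\big)y^*$ for all row vectors $y$.

The first is immediate. The second is Cramer's rule, because the columns of $\operatorname{adj}P_J$ are $\pm f_{J\setminus\{j\}}$, $j\in J$. In the third, both sides equal $\det(P^*P+y^*y)-\det(P^*P)$.

By a *cone* we mean the intersection of a nonempty open convex cone with a ball about its vertex $0$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *For each cone $K$ there are $\varphi\in C_c^\infty(-K)$, depending only on $K$ and $N$, and real distributions $b_J$ supported in $-\overline K$, such that*
$$\sum_J\omega_J(\partial)b_J=\delta-\varphi,\qquad|\hat b_J(\xi)|\lesssim w(\langle\xi\rangle)^{-1/2}.$$

### 3.2. A uniform decomposition

Multiplication by a cut-off function is not uniformly bounded in the energy norm. For example, it destroys a heavily penalized divergence constraint. We therefore cut off potentials instead of fields. The only commutator that then arises is the one with $Y=PF$. By (F1) and (3.3), it is of lower order uniformly in the coefficients.

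**Theorem 3.2.** *There is a subspace $Z\subset C^\infty(\overline\Omega)^m$, which may depend on $P$, with $\dim Z\lesssim1$ and the following property. Every $u\in C^\infty(\overline\Omega)^m$ can be written as*
$$u=F(\partial)\psi+z,\qquad z\in Z,\qquad\|\psi\|_{w,\Omega}\lesssim\|Pu\|_{0,\Omega},$$
*where the components of $\psi$ belong to $C^\infty(\overline\Omega)$.*

*Proof.* *Step 1: local potentials.* Since $\Omega$ is Lipschitz, there are a finite open cover $\{O_\alpha\}$ of $\overline\Omega$ and cones $K_\alpha$ such that $x+\overline{K_\alpha}\subset\Omega$ for $x\in O_\alpha\cap\Omega$. Choose $\chi_\alpha\in C_c^\infty(O_\alpha)$ with sum $1$ on $\overline\Omega$. Let $\varphi_\alpha$ and $b_{\alpha J}$ be given by Lemma 3.1 for $K_\alpha$.

For $\sigma\in C^\infty(\overline\Omega)^n$, convolution with these kernels is well defined on $O_\alpha\cap\Omega$ and commutes with derivatives. It can be computed from Stein's extension of $\sigma$. Define
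$$T\sigma:=\sum_{\alpha,J}\chi_\alpha\,(b_{\alpha J}*E_J\sigma),$$
$$\mathcal R\sigma:=\sum_\alpha\chi_\alpha\,(\varphi_\alpha*\sigma)-\sum_{\alpha,J}\sum_{\beta\ne0}\frac{\partial^\beta\chi_\alpha}{\beta!}\,Y^{(\beta)}(\partial)(b_{\alpha J}*E_J\sigma).$$
Both operators are continuous on $C^\infty(\overline\Omega)$. By (F1), (3.3) and Lemma 3.1, the multipliers $Y^{(\beta)}(\mathrm i\xi)\hat b_{\alpha J}(\xi)$ with $\beta\neq0$ are $O(\langle\xi\rangle^{-1})$. Hence, for every integer $k\ge0$,
$$\|T\sigma\|_{w,\Omega}\lesssim\|\sigma\|_{0,\Omega},\qquad\|\mathcal R\sigma\|_{k+1,\Omega}\le c_k\|\sigma\|_{k,\Omega},\qquad c_0\lesssim1.\tag{3.4}$$

Let $\mathcal X:=P\,C^\infty(\overline\Omega)^m$. For $\sigma=Pu$, (F2) gives $YE_J\sigma=PFE_JPu=\omega_J(\partial)\sigma$. Apply Leibniz' rule to $YT\sigma$. The terms in which no derivative falls on $\chi_\alpha$ add up to
$$\sum_\alpha\chi_\alpha\sum_Jb_{\alpha J}*\omega_J(\partial)\sigma=\sigma-\sum_\alpha\chi_\alpha(\varphi_\alpha*\sigma).$$
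Therefore
$$YT\sigma=\sigma-\mathcal R\sigma\qquad(\sigma\in\mathcal X).\tag{3.5}$$
In particular $\mathcal R\sigma=P(u-FT\sigma)$, so $\mathcal R$ maps $\mathcal X$ into itself.

*Step 2: the remainder.* By (3.4), the set $\{\mathcal R\sigma:\sigma\in\mathcal X,\ \|\sigma\|_{0,\Omega}\le1\}$ lies in a ball of $H^1(\Omega)^n$ of radius $\lesssim1$. By Rellich's theorem, that ball is covered by $\lesssim1$ balls of $L^2$-radius $1/4$. From each of these that meets the set, choose one element $Pz_l$ of the set.

Let $\Pi$ be the $L^2$-orthogonal projection onto the span of the $Pz_l$, and put $\mathcal R_0=(I-\Pi)\mathcal R$. Then $\mathcal R_0$ maps $\mathcal X$ into itself and has $L^2$-norm at most $1/2$ there. It is also bounded from $H^k$ to $H^{k+1}$ for each $k$, with constants that may depend on $P$.

Given $\sigma=Pu$, it follows that $\|\mathcal R_0^l\sigma\|_{k,\Omega}=O(2^{-l})$ for each fixed $k$. Thus $\tau=\sum_{l\ge0}\mathcal R_0^l\sigma$ converges in $C^\infty(\overline\Omega)^n$, and $\|\tau\|_{0,\Omega}\le2\|\sigma\|_{0,\Omega}$. Applying (3.5) to the partial sums and passing to the limit gives
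$$YT\tau+\Pi\mathcal R\tau=\tau-\mathcal R_0\tau=\sigma .$$
Put $\psi=T\tau$. The required bound follows from (3.4), and $P(u-F\psi)$ lies in the span of the $Pz_l$. Hence $u-F\psi\in Z:=\operatorname{span}\{z_l\}+\ker P$.

*Step 3: the kernel.* If $Pv=0$, then $\omega_J(\partial)v=0$ for all $J$ by (F2). Lemma 3.1 gives $v=\sum_\alpha\chi_\alpha(\varphi_\alpha*v)$, so $\|v\|_{1,\Omega}\lesssim\|v\|_{0,\Omega}$. By Rellich's theorem, $\dim\ker P\lesssim1$. ∎

### 3.3. Scalar trace norms

Let $\Sigma$ be a smooth compact hypersurface without boundary, with unit normal $\mathbf n$. Put $\Lambda=(I-\Delta_\Sigma)^{1/2}$, and give $H^t(\Sigma)$ the norm $\|\Lambda^t\cdot\|_{L^2(\Sigma)}$. Every scalar distribution $g$ supported in $\Sigma$ has a unique finite expansion
$$g(\psi)=\sum_{j\ge0}\langle g_j,\partial_{\mathbf n}^j\psi\rangle_\Sigma,\qquad g_j\in\mathcal D'(\Sigma),\tag{3.6}$$
where the derivatives are taken along the normal lines [11, Thm. 2.3.5]. For a weight of the form (3.1), define
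$$\gamma_j:=\inf_{\rho>0}\frac{w(\rho)}{\rho^{2j+1}},\qquad X_j:=\gamma_j^{-1/2}L^2(\Sigma)+\sum_{\nu>j}a_\nu^{-1/2}H^{j-\nu+\frac12}(\Sigma).\tag{3.7}$$
Summands with $\gamma_j=0$ or $a_\nu=0$ are omitted. If $2j\ge\deg w$, nothing remains, and we set $\|g\|_{X_j}=\infty$ for $g\neq0$. Otherwise
$$\|g\|_{X_j}^2=\Big\langle\Big(\gamma_j+\sum_{\nu>j}a_\nu\Lambda^{2\nu-2j-1}\Big)^{-1}g,\ g\Big\rangle .$$

**Lemma 3.3.** *Let $w\ne0$ be any polynomial of the form (3.1), and let $g$ be a scalar distribution supported in $\overline\Omega$. Then, with constants independent of the $a_\nu$,*
$$\sup_{\psi\in C^\infty(\overline\Omega)}\frac{g(\psi)^2}{\|\psi\|_{w,\Omega}^2}\simeq\sup_{\psi\in C_c^\infty(\mathbb R^d)}\frac{g(\psi)^2}{\|\psi\|_{w,\mathbb R^d}^2}\simeq\int_{|\xi|\ge1}\frac{|\tilde g(\xi)|^2}{w(|\xi|)}\,d\xi .$$
*If $g$ is also supported in $\Sigma$, these quantities are equivalent to $\sum_j\|g_j\|_{X_j}^2$.*

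*Proof.* The two suprema are equivalent by Stein's extension. By Plancherel's theorem, the second is equivalent to $\int|\tilde g|^2/w(\langle\xi\rangle)$. To remove the low frequencies we use
$$\|g\|_{H^{-N}(\mathbb R^d)}^2\lesssim\int_{|\xi|\ge1}|\tilde g|^2|\xi|^{-2N}d\xi .\tag{3.8}$$
If (3.8) failed, there would be a weakly convergent sequence of unit norm, supported in $\overline\Omega$, whose right-hand sides tend to zero. Its transforms would converge locally uniformly to an entire function that vanishes for real $|\xi|>1$, and hence everywhere. The norms would then tend to zero, a contradiction. Now divide (3.8) by $w(1)$ and use $w(|\xi|)\le|\xi|^{2N}w(1)$. This bounds the contribution of $|\xi|\le1$ and proves the first claim.

Suppose that $g$ is supported in $\Sigma$. Cutting off near $\Sigma$ and passing to tubular coordinates are bounded operations on every $H^\nu$. We may therefore compute the dual norm on $\Sigma\times\mathbb R$. Let $e_k$ be orthonormal eigenfunctions of $\Lambda$, with eigenvalues $\lambda_k\ge1$. The squared dual norm is equivalent to
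$$\sum_k\int_{\mathbb R}\frac{\big|\sum_j\langle g_j,e_k\rangle(\mathrm i\eta)^j\big|^2}{w\big((\lambda_k^2+\eta^2)^{1/2}\big)}\,d\eta .$$
This is infinite if $g_j\ne0$ for some $j$ with $2j\ge\deg w$, as claimed. Otherwise only indices $j<N$ occur.

Split $\mathbb R$ into $[-\lambda_k,\lambda_k]$ and the intervals $\pm[\rho,2\rho]$ with $\rho=2^l\lambda_k$, $l\ge0$. On each interval the denominator is constant up to a fixed factor. By scaling and the equivalence of norms on polynomials of degree less than $N$, the $k$th integral is equivalent to
$$\sum_j|\langle g_j,e_k\rangle|^2\sum_{l\ge0}h_j(2^l\lambda_k),\qquad h_j(\rho):=\min_{\nu:\,a_\nu>0}a_\nu^{-1}\rho^{2j+1-2\nu}.$$
As a function of $\log\rho$, $\log h_j$ is concave and piecewise linear with odd integer slopes. The sum over $l$ is thus dominated by two geometric series and is equivalent to $\sup_{\rho\ge\lambda_k}h_j(\rho)$.

The terms of $h_j$ with $\nu\le j$ increase, and the others decrease. Hence
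$$\sup_{\rho\ge\lambda}h_j(\rho)=\min\Big\{\sup_{\rho>0}h_j(\rho),\ \min_{\nu>j}a_\nu^{-1}\lambda^{2j+1-2\nu}\Big\}\simeq\Big(\gamma_j+\sum_{\nu>j}a_\nu\lambda^{2\nu-2j-1}\Big)^{-1}.$$
Summing over $k$ and $j$ completes the proof. ∎

### 3.4. The interface norm

For a load $\ell$, the scalar distributions $g_I(\psi):=\ell(f_I(\partial)\psi)$ are supported in $\Gamma$. If $\Gamma\subset\Sigma$, let $g_{I,j}$ be their coefficients in (3.6), and define
$$|\ell|_\Gamma^2:=\sum_{I}\sum_{j}\|g_{I,j}\|_{X_j}^2 .\tag{3.9}$$
Suppose that $\ell$ pairs an interface function $q$, extended by zero, with traces of $v$ and its derivatives. Integration by parts on $\Sigma$ then shows that each $g_{I,j}$ is a tangential differential operator applied to $q$.

**Theorem 3.4.** *Let $P$ be $\vartheta$-balanced, let $\Omega,\Gamma,\mathcal V$ be as in Section 2.1, and let $Z$ be the space of Theorem 3.2. Then*
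$$|\ell|_{\rm free}\lesssim\|\ell\|_{A^{-1}}\ \text{ for every load},\qquad\|\ell\|_{A^{-1}}\lesssim|\ell|_{\rm free}\ \text{ for every load vanishing on }Z .$$
*If $\Gamma$ is contained in a smooth closed hypersurface $\Sigma$, then $|\ell|_{\rm free}\simeq|\ell|_\Gamma$ for every load.*

*Proof.* We have $\tilde g_I(\xi)=\tilde\ell(\xi)f_I(\mathrm i\xi)$. By (F3) and (3.2),
$$\tilde\ell\,\mathbb A^{-1}\tilde\ell^*=\frac{\sum_I|\tilde g_I|^2}{\det\mathbb A}\simeq\sum_I\frac{|\tilde g_I|^2}{w(|\xi|)} .$$
Lemma 3.3 now gives the last claim, and also
$$|\ell|_{\rm free}\simeq\sup_\psi\frac{\ell(F\psi)}{\|\psi\|_{w,\Omega}}\simeq\sup_\psi\frac{\ell(F\psi)}{\|\psi\|_{w,\mathbb R^d}} .\tag{3.10}$$

Fix $\chi\in C_c^\infty(U)$ equal to $1$ near $\Gamma$. For $\psi$ with components in $C_c^\infty(\mathbb R^d)$, the field $v=F(\chi\psi)$ belongs to $\mathcal V$ and satisfies $\ell(v)=\ell(F\psi)$. By (F1) and (3.3), $\|v\|_A=\|Y(\chi\psi)\|_{0,\Omega}\lesssim\|\psi\|_{w,\mathbb R^d}$. With (3.10), this proves the first inequality.

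If $\ell$ vanishes on $Z$, decompose $v\in\mathcal V$ by Theorem 3.2. Then
$$\ell(v)=\ell(F\psi)\lesssim|\ell|_{\rm free}\|\psi\|_{w,\Omega}\lesssim|\ell|_{\rm free}\|v\|_A .\qquad∎$$

The comparison with $|\ell|_{\rm free}$ needs no regularity of $\Gamma$. It applies equally to polyhedral, immersed and lower-dimensional interfaces.

If the rows of $P$ are fixed operators multiplied by weights $\sqrt{t_1},\dots,\sqrt{t_n}$, the dependence of (3.9) on the weights is explicit. Each $f_I$ is a fixed operator times a monomial in the $\sqrt{t_k}$, and each $a_\nu$ is a polynomial in $t$ with nonnegative coefficients.

**Remark 3.5 (Exact constraints).** Let the energy be $\|P_0v\|^2+t\|P_1v\|^2$, with $\vartheta$ independent of $t\ge1$. Consider the loads of finite dual norm at $t=1$. As $t\to\infty$, both $|\ell|_{\rm free}$ and $\|\ell\|_{A^{-1}}$ decrease. The latter tends to the dual norm on the subspace $P_1v=0$ of the energy space.

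Both inequalities of Theorem 3.4 persist in the limit, the second on a subspace of codimension at most $r$, the uniform bound on $\dim Z$. Indeed, for a fixed $c\lesssim1$, the form $\|\ell\|_{A^{-1}}^2-c|\ell|_{\rm free}^2$ is not positive definite on any space of dimension $r+1$. This property survives pointwise limits. The limit form is then nonpositive on the orthogonal complement, with respect to that form, of a maximal positive subspace. In particular, incompressible models are covered.

### 3.5. The coupled problem

We return to Section 2.1 and set
$$\|q\|_Q^2:=\sum_i|\ell_i(q)|_{\Gamma_i}^2+|q|_C^2 .$$
Let $\mathcal D_{ij}q$ collect the coefficients $g_{I,j}$ of $\ell_i(q)$. The Riesz map of $\|v\|_A^2+\|q\|_Q^2$ is
$$\mathcal B:=\begin{bmatrix}A&\\&C+\sum_{i,j}\mathcal D_{ij}'\Big(\gamma_{ij}+\sum_{\nu>j}a_{i\nu}(I-\Delta_{\Sigma_i})^{\nu-j-\frac12}\Big)^{-1}\mathcal D_{ij}\end{bmatrix}^{-1}.\tag{3.11}$$
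The sum runs over $2j<\deg w_i$. The other $\mathcal D_{ij}$ vanish, because the loads have finite dual norm.

**Theorem 3.6.** *Consider a coupled problem as in Section 2.1. Let all its models be $\vartheta$-balanced, and let each $\Gamma_i$ lie in a smooth closed hypersurface $\Sigma_i$. Then there are $c_1,c_2>0$ and $r$, depending only on the geometry, on $\vartheta$ and on the sizes and orders of the models, such that the following hold.*

1. *The spectrum of $\mathcal{BA}$ lies in $\{c_1\le|\lambda|\le c_2\}$, except for at most $2r$ eigenvalues of larger modulus.*
2. *In exact arithmetic, MinRes preconditioned by $\mathcal B$ reduces the residual by a factor $\delta\in(0,1)$ in $\lesssim1+\log(1/\delta)$ steps.*
3. *Adding a suitable positive semidefinite form of rank at most $r$ to $\|q\|_Q^2$ makes the condition number uniformly bounded.*

*Proof.* Let $r$ be the uniform bound on $\sum_i\dim Z_i$. By Theorem 3.4, $\|q\|_Q\lesssim\|q\|_*$. The reverse inequality holds on the common kernel of the functionals $q\mapsto\ell_i(q)(z)$, $z\in Z_i$.

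For fixed coefficients these functionals are continuous in $\|\cdot\|_Q$. This follows from (3.8) and the bound $\mathbb A(\xi)\le c_P|\xi|^{2N}$ for $|\xi|\geq1$. The two norms thus have the same completion $Q$. They are uniformly equivalent on a closed subspace $Q_0$ of codimension at most $r$.

Write $\|x\|_{\mathcal B}$ and $\|x\|_*$ for the two product norms on $V\times Q$. The operator $\mathcal{BA}$ is bounded and self-adjoint in the first. Since $\|\cdot\|_{\mathcal B}\lesssim\|\cdot\|_*$, [4, Thm. 3.1] gives
$$\|\mathcal{BA}x\|_{\mathcal B}=\sup_y\frac{\langle\mathcal Ax,y\rangle}{\|y\|_{\mathcal B}}\gtrsim\sup_y\frac{\langle\mathcal Ax,y\rangle}{\|y\|_*}\gtrsim\|x\|_*\gtrsim\|x\|_{\mathcal B}.$$
This yields $c_1$. On $V\times Q_0$ we have $|\langle\mathcal Ax,x\rangle|\le c_2\|x\|_{\mathcal B}^2$. By the min–max principle, the spectrum above $c_2$ consists of at most $r$ eigenvalues, and the same holds below $-c_2$. This proves the first claim.

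Let $\lambda_l$ be the exceptional eigenvalues. The residual polynomial $(1-\lambda^2/c_2^2)^k\prod_l(1-\lambda/\lambda_l)$ has degree at most $2k+2r$. On the spectrum it is bounded by $4^r(1-c_1^2/c_2^2)^k$, which gives the second claim.

For the third, split $q=q_0+q_1$ orthogonally in $\|\cdot\|_*$, with $q_0\in Q_0$, and add the form $\|q_1\|_*^2$. Since $\|q_0\|_*\lesssim\|q_0\|_Q\lesssim\|q\|_Q+\|q_1\|_*$, the modified norm is uniformly equivalent to $\|\cdot\|_*$. ∎

By the second claim, the correction in the third need not be computed. For nonsmooth interfaces the same proof applies with $|\cdot|_{\rm free}$ in place of $|\cdot|_\Gamma$.

### 3.6. Necessity of the determinant condition

A change of length scale replaces $P(\partial)$ by $P(\varepsilon\partial)$ and leaves $\vartheta$ unchanged. The next theorem is therefore a converse of Theorem 3.4. Its homogeneity assumption holds, for example, when each row of $P$ is homogeneous.

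**Theorem 3.7.** *Suppose that $\det P(\zeta)^*P(\zeta)$ is not identically zero and is invariant under real rotations of $\zeta$, and that each $\omega_J$ is a homogeneous polynomial. Let $\Omega=(0,1)^d$, $\Gamma=[0,1]^{d-1}\times\{0\}$ and $\mathcal V=C^\infty(\overline\Omega)^m$. Assume that there are $c_0$ and $r$ such that, for every $0<\varepsilon\le1$, the model $P(\varepsilon\partial)$ satisfies*
$$\|\ell\|_{A^{-1}}^2\le c_0\,|\ell|_{\rm free}^2$$
*on a subspace of the loads of codimension at most $r$. Then $P$ is $\vartheta$-balanced, with $\vartheta$ depending only on $c_0,d,m,s$.*

*Proof.* The hypothesis extends to complex loads and fields. In this proof, implicit constants depend only on $c_0,d,m,s$.

Equivalence of norms on polynomials gives $|\omega(\zeta)|^2\lesssim w(|\zeta|)$. For real $\xi$, the function $|\omega(\mathrm i\xi)|^2$ equals its mean over the real sphere. As the minors are homogeneous, it follows that $\det\mathbb A(\xi)\simeq w(|\xi|)$.

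It remains to prove $w(|\zeta|)\lesssim|\omega(\zeta)|^2$. By rotation invariance and continuity, we may take $\zeta=(\mathrm i\xi_0,z)$ with $\operatorname{Re}z=-\tau<0$ and with $\xi_0\in\mathbb R^{d-1}\setminus\{0\}$ outside a given proper algebraic set. Fix $y\in\mathbb C^m$. Put $P_0=P(\mathrm i\xi_0,d/dx)$ and $u(x)=e^{zx}y$, so that
$$\|P_0u\|_{L^2(0,\infty)}^2=\frac{|P(\zeta)y|^2}{2\tau}=:E .$$

*Step 1: a one-dimensional inequality.* Write $D=-\mathrm i\partial$. For a polynomial row vector $f(\eta)$ of degree at most $s$, let
$$g(\xi_0,f):=\frac1{2\pi}\int_{\mathbb R}f(\eta)\,\mathbb A(\xi_0,\eta)^{-1}f(\eta)^*\,d\eta .$$
This is the squared norm of the functional $v\mapsto(f(D)v)(0)$ on $C_c^\infty(\mathbb R)^m$, with respect to $\|P_0v\|_{L^2(\mathbb R)}$. We claim that, whenever it is finite,
$$|(f(D)u)(0)|^2\le c_0\,g(\xi_0,f)\,E .\tag{3.12}$$

By (F3), $g(\xi_0,f)$ is finite exactly when $f(\eta)F(\mathrm i\xi_0,\mathrm i\eta)$ has degree less than $\frac12\deg w$ in $\eta$. These are linear conditions on $f$, with coefficients polynomial in $\xi_0$. Choose $\xi_0$ where their rank is maximal. By Cramer's rule, any solution $f$ at $\xi_0$ is then the value of a family of solutions $f_{\xi'}$ that is polynomial in $\xi'$.

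Fix an $(r+1)$-dimensional subspace of $C_c^\infty((0,1)^{d-1})$. For $\phi$ in this subspace with unit $L^2$-norm, set
$$\ell_\varepsilon(v)=\int\overline{\phi(x')}\,e^{-\mathrm i\xi_0\cdot x'/\varepsilon}\,\big(f_{\varepsilon D'}(\varepsilon D_d)v\big)(x',0)\,dx',\qquad u_\varepsilon=\phi(x')\,e^{\zeta\cdot x/\varepsilon}y .$$
As $\varepsilon\to0$ we have, uniformly in $\phi$ and for the model $P(\varepsilon\partial)$,
$$\ell_\varepsilon(u_\varepsilon)\to(f(D)u)(0),\qquad\varepsilon^{-1}\|u_\varepsilon\|_A^2\to E,\qquad\varepsilon\,|\ell_\varepsilon|_{\rm free}^2\to g(\xi_0,f).$$
The first two limits follow from Leibniz' rule. For the third, note that
$$\tilde\ell_\varepsilon(\xi)=\overline{\hat\phi(\xi'-\xi_0/\varepsilon)}\,f_{\varepsilon\xi'}(\varepsilon\xi_d).$$
The function $g(\xi',f_{\xi'})$ is continuous and of polynomial growth for $|\xi'|\ge|\xi_0|/2$, so dominated convergence applies where $|\varepsilon\xi'|\ge|\xi_0|/2$. In the remaining region, the $\xi_d$-integral over $|\xi|\ge1$ is at most a fixed power of $1/\varepsilon$, whereas $\hat\phi$ is smaller than any power of $\varepsilon$.

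For each $\varepsilon$, some unit $\phi$ places $\ell_\varepsilon$ in the subspace of the hypothesis. Passing to the limit proves (3.12).

*Step 2: extension.* On the finite-dimensional space of $s$-jets at $0$, consider the seminorm $\inf\|P_0v\|_{L^2(\mathbb R)}$, taken over $v\in C_c^\infty(\mathbb R)^m$ with the given jet. Its squared dual norm is $g(\xi_0,\cdot)$. By (3.12), for each $\delta>0$ there is a $v$ with the same jet as $u$ and $\|P_0v\|^2\le c_0E+\delta$. Let $\tilde u=v$ for $x<0$ and $\tilde u=u$ for $x>0$. Then $\tilde u\in H^s(\mathbb R)^m$ and $\|P_0\tilde u\|_{L^2(\mathbb R)}^2\le(1+c_0)E+\delta$.

*Step 3: determinants.* The matrix polynomial $\mathbb A(\xi_0,\eta)$ is positive definite for real $\eta$. The matrix Fejér–Riesz theorem [16, Ch. 6] therefore gives an $m\times m$ matrix polynomial $G$ such that $G(\mathrm i\eta)^*G(\mathrm i\eta)=\mathbb A(\xi_0,\eta)$ and all zeros of $\det G$ have positive real part. The degree of $G$ is at most $s$. By Plancherel's theorem,
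$$\frac{|G(z)y|^2}{2\tau}\le\|G(d/dx)\tilde u\|_{L^2(\mathbb R)}^2=\|P_0\tilde u\|_{L^2(\mathbb R)}^2 .$$
Letting $\delta\to0$ gives $|G(z)y|^2\le(1+c_0)|P(\zeta)y|^2$ for all $y$. Hence $|\det G(z)|^2\le(1+c_0)^m|\omega(\zeta)|^2$.

Choose a real $\eta$ with $|\eta|=|z|$ and $\eta\operatorname{Im}z\ge0$. Then $|\mathrm i\eta-z|\le2\tau$. Each zero $z_k$ of $\det G$ has $|z-z_k|\ge\tau$, and so $|\mathrm i\eta-z_k|\le3|z-z_k|$. Therefore
$$w(|\zeta|)\simeq\det\mathbb A(\xi_0,\eta)=|\det G(\mathrm i\eta)|^2\le9^N|\det G(z)|^2\lesssim|\omega(\zeta)|^2 .\qquad∎$$

## 4. Applications

Formula (3.9) usually contains redundant terms. A shorter equivalent norm is obtained by simplifying $\mathbb A^{-1}$ first and then applying Lemma 3.3 to each term. In this section $\Sigma\supset\Gamma$ is smooth, closed and connected, and interface functions are extended by zero to $\Sigma$.

### 4.1. Flow and poroelasticity

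Consider $p$ vector fields with the energy
$$\|u\|_A^2=\sum_{i,j=1}^p\Big[M_{ij}\big(\epsilon(u_i),\epsilon(u_j)\big)_\Omega+R_{ij}(u_i,u_j)_\Omega+L_{ij}(\nabla\cdot u_i,\nabla\cdot u_j)_\Omega\Big].\tag{4.1}$$
The matrices $M,R,L$ are symmetric positive semidefinite, with $M+R$ and $M+L$ positive definite. They are otherwise arbitrary and need not commute. By Proposition 2.2, the model is $2^{pd}$-balanced.

Let $M_1\#M_2$ denote the geometric mean of two such matrices. It is obtained by diagonalizing both with one congruence and taking the geometric means of the diagonal entries. Let $q^\circ$ be $q$ minus its mean over $\Sigma$.

**Corollary 4.1.** *For the normal load $\ell(v)=\sum_i(q_i,\mathbf n\cdot v_i)_\Gamma$, we have, uniformly in $M,R,L$,*
$$|\ell|_\Gamma^2\simeq\Big\langle\big(M\Lambda+R\Lambda^{-1}\big)^{-1}q^\circ,q^\circ\Big\rangle+\Big\langle\big((M+L)\Lambda+(M+L)\#R\big)^{-1}q,q\Big\rangle .\tag{4.2}$$

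*Proof.* Let $\rho=|\xi|$, and let $\Pi_\xi$ be the orthogonal projection onto $\xi$. Up to a factor $2$,
$$\mathbb A=(M\rho^2+R)\otimes(I-\Pi_\xi)+((M+L)\rho^2+R)\otimes\Pi_\xi .$$
Since $L\ge0$, it follows that
$$\mathbb A^{-1}\simeq(M\rho^4+R\rho^2)^{-1}\otimes\rho^2(I-\Pi_\xi)+((M+L)\rho^2+R)^{-1}\otimes I .$$
The quadratic form of $\rho^2(I-\Pi_\xi)$ is $|\xi\wedge\cdot\,|^2$. By Stokes' theorem, $(q,\mathbf n\wedge\nabla\psi)_\Sigma=-(\mathbf n\wedge\nabla_\Sigma q,\psi)_\Sigma$. The two terms therefore act on the surface densities $\mathbf n\wedge\nabla_\Sigma q$ and $q\mathbf n$, and only $j=0$ occurs in (3.6).

Diagonalize $(M,R)$ in the first term and $(M+L,R)$ in the second. For scalars $a,b\ge0$, Lemma 3.3 turns the weight $a\rho^4+b\rho^2$ into $(a\Lambda^3+b\Lambda)^{-1}$. It turns $a\rho^2+b$ into $(a\Lambda+2\sqrt{ab})^{-1}$.

The maps $q^\circ\mapsto\mathbf n\wedge\nabla_\Sigma q$ and $q\mapsto q\mathbf n$ have orders $1$ and $0$. They have left inverses of orders $-1$ and $0$ on the whole Sobolev scale of $\Sigma$. All four maps are thus uniformly bounded between the corresponding weighted sums, which gives (4.2). ∎

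Together with Theorem 3.4, (4.2) identifies the interface norm for the following models, up to a bounded number of modes.

**Stokes flow.** Take $p=1$, $M=2\mu$ and $R=0$. If $\Gamma\ne\Sigma$, the Sobolev norms of $q$ and $q^\circ$ are equivalent. Then (4.2) reduces to $\mu^{-1}\|q\|_{-1/2}^2$ for every $L$, which is the interface term of [4]. If $\Gamma=\Sigma$, the constant mode has the smaller weight $(2\mu+L)^{-1}$.

**Darcy and Brinkman flow.** Take $p=1$, $R=\kappa^{-1}$ and $L\to\infty$, as in Remark 3.5. For $M=0$ we obtain $\kappa\|q^\circ\|_{1/2}^2$. Adding the Stokes term gives the weighted intersection of $H^{-1/2}$ and $H^{1/2}$ used in [10]. For $M=2\mu$ we obtain the norm of $q^\circ$ in $\mu^{-1/2}H^{-1/2}+\kappa^{1/2}H^{1/2}$.

**Biot and multiple-network poroelasticity.** Consider an implicit time step of length $\Delta t$, with the solid displacement and the relative fluid displacement as unknowns. For Lamé parameters $\mu,\lambda$, Biot coefficient $\alpha$ and storage coefficient $c_s>0$, take
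$$M=\begin{bmatrix}2\mu&0\\0&0\end{bmatrix},\qquad R=\begin{bmatrix}0&0\\0&(\kappa\Delta t)^{-1}\end{bmatrix},\qquad L=\begin{bmatrix}\lambda&0\\0&0\end{bmatrix}+\frac1{c_s}\begin{bmatrix}\alpha^2&\alpha\\\alpha&1\end{bmatrix}.$$
Inertia, Brinkman viscosity, further networks and symmetric exchange between networks only change the three matrices and their size.

By Theorem 3.6, a preconditioner for any coupling of these models through normal traces is obtained by adding the corresponding forms (4.2) to $C$.

### 4.2. Eddy currents

Let $d=3$ and $\|u\|_A^2=\sigma\|u\|^2+\beta\|\nabla\times u\|^2$ with $\sigma,\beta>0$. This model is $1$-balanced, and
$$\mathbb A^{-1}=\frac{I+(\beta/\sigma)\,\xi\xi^T}{\sigma+\beta|\xi|^2}.$$
For a tangential surface current $q$ and $\ell(v)=(q,v)_\Gamma$, Lemma 3.3 gives
$$|\ell|_\Gamma^2\simeq\|q\|_X^2+\frac\beta\sigma\|\nabla_\Sigma\cdot q\|_X^2,\qquad X=(\beta\sigma)^{-1/4}L^2(\Sigma)+\beta^{-1/2}H^{-1/2}(\Sigma).$$

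## 5. Conclusions and outlook

For balanced constant-coefficient models and smooth interfaces away from essential boundary conditions, finding a robust interface norm reduces to computing minors. The maximal minors give the weighted fractional spaces, and the cofactors give the quantities to be measured in them. The resulting preconditioner leaves a bounded number of large eigenvalues, which cost a bounded number of MinRes steps in exact arithmetic. Among rotation-invariant models with homogeneous minors, the determinant condition describes exactly when this formula is valid at all length scales.

The analysis is at the continuous level, and (3.11) uses the subproblem energies as its first block. We have not verified uniform discrete inf-sup conditions for particular elements, nor analyzed the cost of applying (3.11). Interfaces that meet essential boundary conditions, and intrinsic versions of (3.9) on polyhedral interfaces, are not treated here.

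## Appendix A. Kernels supported in a cone

We prove Lemma 3.1 using the following case of Skoda's theorem [18, Thm. 1, with $\alpha=2$].

*Let $g=(g_1,\dots,g_p)$, $p>d$, and $f$ be entire on $\mathbb C^d$, and let $\Phi$ be plurisubharmonic. If $\mathcal I=\int|f|^2|g|^{-4d-2}e^{-\Phi}$ is finite, then $f=\sum_jg_jh_j$ with entire functions $h_j$ such that $\int|h|^2|g|^{-4d}e^{-\Phi}\le2\mathcal I$.*

*Step 1: uniform division.* For $l\ge0$, put $g(\zeta)=\omega(2^l\zeta)/w(2^l)^{1/2}$, padded with zero components if necessary. By (3.2),
$$\min(1,|\zeta|)^N\lesssim|g(\zeta)|\lesssim\max(1,|\zeta|)^N .$$
Let $N_1=(2d+1)N$. For $k\in\{1,\dots,d\}$, take $f=\zeta_k^{N_1}$ and $\Phi=(N_1+d+1)\log(1+|\zeta|^2)$. Then $\mathcal I\lesssim1$. We obtain entire functions $h_{lkJ}$ with
$$\zeta_k^{N_1}=w(2^l)^{-1/2}\sum_Jh_{lkJ}(\zeta)\,\omega_J(2^l\zeta),\qquad\int\frac{|h_{lkJ}|^2}{(1+|\zeta|^2)^{2dN+N_1+d+1}}\lesssim1 .\tag{A.1}$$
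Monomials are orthogonal on every sphere. The $h_{lkJ}$ are therefore polynomials, with degrees and coefficients bounded uniformly in $l$ and $P$.

*Step 2: a mollifier.* Choose an open box inside $-K$. Let $\varphi(x)=\prod_k\varphi^k(x_k)$ be real, smooth and compactly supported in the box. We choose each factor to have integral $1$ and vanishing moments of orders $1,\dots,N_1$.

The moments of $x_k\varphi^k(x_k)$ of orders $0,\dots,N_1-1$ then vanish. This function is thus the $N_1$th derivative of a smooth function compactly supported in the same interval. Consequently,
$$\nabla\cdot(x\varphi)=\sum_k\partial_k^{N_1+1}\theta_k,\qquad\theta_k\in C_c^\infty(-K).$$
With the notation $\varphi_t=t^{-d}\varphi(\cdot/t)$, we have $t\,\partial_t\varphi_t=-(\nabla\cdot(x\varphi))_t$. Integrating over $1/2\le t\le1$ gives
$$\varphi_{1/2}-\varphi=\sum_k\partial_k^{N_1+1}\Theta_k,\qquad\Theta_k:=\int_{1/2}^1t^{N_1}(\theta_k)_t\,dt\in C_c^\infty(-K).\tag{A.2}$$

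*Step 3: summation over scales.* Define
$$\hat b_J(\xi):=\sum_{l\ge0}w(2^l)^{-1/2}\sum_k\Big[h_{lkJ}(\mathrm i\eta)\,\mathrm i\eta_k\,\hat\Theta_k(\eta)\Big]_{\eta=2^{-l}\xi}.$$
Each bracket is $\lesssim\min(|\eta|,|\eta|^{-N-1})$. By (3.2), $w(\langle\xi\rangle)\le(1+|\eta|)^{2N}w(2^l)$. Hence
$$|\hat b_J(\xi)|\lesssim w(\langle\xi\rangle)^{-1/2}\sum_{l\ge0}\min\big(2^{-l}|\xi|,\ 2^l|\xi|^{-1}\big)\lesssim w(\langle\xi\rangle)^{-1/2}.$$
The same bound holds for the partial sums, so the series converges in the space of tempered distributions. Each term is the transform of a function supported in $-2^{-l}K\subset-K$. Thus $b_J$ is supported in $-\overline K$.

By (A.1) and (A.2),
$$\sum_J\omega_J(\mathrm i\xi)\,\hat b_J(\xi)=\sum_{l\ge0}\big(\hat\varphi(2^{-l-1}\xi)-\hat\varphi(2^{-l}\xi)\big)=1-\hat\varphi(\xi).$$
Since $\varphi$ and the coefficients of $\omega_J$ are real, replacing $b_J$ by its real part preserves this identity, the support and the bound. ∎
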